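\documentclass[12pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[title]{appendix}
\usepackage{hyperref}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\Gap}{\mathcal{G}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
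\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bGamma}{\mathbf{\Gamma}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\er}{\mathbf{r}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp dimension-free risk bounds for constrained logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the worst-case generalization gap of constrained logistic regression with Gaussian inputs and arbitrary labels.
The formula allows any covariance matrix, any symmetric convex parameter space, and arbitrarily large radii.
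It holds whenever the effective rank, or its analogue for general parameter spaces, is at most a small multiple of the sample size; otherwise the gap is bounded away from zero.
Besides the classical local complexity, it contains two terms caused by overconfidence.
For Euclidean balls, we obtain a necessary and sufficient condition for the consistency of the constrained maximum likelihood estimator, which is much weaker than the uniform law of large numbers, and we determine the minimax excess risk for every spectrum.

\medskip
\noindent\textbf{MSC2020 Subject Classification:} Primary 62J12; secondary 62C20, 62F12
\end{abstract}

\section{Introduction}

Logistic regression fits a linear score to binary data.
For independent and identically distributed (i.i.d.) pairs $(\bX_i,Y_i)\in\R^p\times\{\pm1\}$, $i=1,\ldots,n$, its empirical and population risks are
\begin{equation*}
\Risk_n(\btheta):=\frac1n\sum_{i=1}^n\ell(Y_i\ip{\bX_i}{\btheta}),\qquad \Risk(\btheta):=\E[\Risk_n(\btheta)],\qquad \ell(y):=\log(1+e^{-y}).
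\end{equation*}
Let $\hat\btheta$ and $\btheta^*$ minimize $\Risk_n$ and $\Risk$ on a parameter space $\Theta$.
The main example is the Euclidean ball of radius $R$.

\citet{nakakita2024} asked when the minimization of $\Risk_n$ on this ball is a good substitute for that of $\Risk$, if $p$ is large, the inputs are anisotropic, and no model is assumed for the labels.
He gave a sufficient condition through a uniform law of large numbers.
With $\bSigma=\E[\bX_1\bX_1^\top]$, fixed $R$, and bounded $\|\bSigma\|$, it is enough that the effective rank $\er(\bSigma)=\tr(\bSigma)/\|\bSigma\|$ be $o(n)$.

For Gaussian inputs, the uniform deviation is of order $R\sqrt{\tr(\bSigma)/n}$ in the worst case (Section \ref{sec:discussion}).
No refinement of the uniform law can therefore go beyond $R^2\tr(\bSigma)=o(n)$.
This leaves open where the estimator itself stops working.

We answer this question for $\bX_i\sim\mathcal N(\zero,\bSigma)$.
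Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\bSigma$, put $a_j:=R\sqrt{\lambda_j}$, and suppose that $a_1\ge1$.
If $\sum_j(1\wedge a_j^2)\le cn$ for a small absolute constant $c$, then
\begin{align}\label{eq:intro}
\sup\E\big[\Risk(\hat\btheta)-\Risk_n(\hat\btheta)\big]
&\asymp\sup_{0<r\le1}\min\Big\{r^2,\frac1n\sum_j\Big(1\wedge\frac{a_j^2}{r^2}\Big)\Big\}\notag\\
&\quad+\max_{j:a_j\ge1}\min\Big\{\frac{a_jj}{n},\frac{a_1j^2}{n^2}\Big\}+\frac{a_1\sqrt{\log(e(a_1\wedge n))}}{n},
\end{align}
where the supremum on the left is over all conditional laws of $Y_i$ given $\bX_i$.
If $\sum_j(1\wedge a_j^2)>cn$, the left-hand side is at least an absolute constant.
We prove this for all symmetric convex parameter spaces, with Gaussian widths in place of eigenvalues.
For balls, we also show that the worst-case excess risk of $\hat\btheta$ tends to zero exactly when the right-hand side of \eqref{eq:intro} does, and we find the best rate attainable by any estimator.

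\subsection{Motivations}
The first motivation is to allow large radii.
Every point of the ball has risk at least $c/a_1$, so a nearly noiseless problem can be fitted well only if $a_1$ is large.
The population risk then has very different curvatures in different directions, and the sample may be linearly separable.
A sharp bound has to cover the separable regime as well as the regular one.

The second motivation is to identify the intrinsic dimension of the problem.
Formula \eqref{eq:intro} shows that the relevant object is a dimension at each resolution $r$, namely $\sum_j(1\wedge a_j^2/r^2)$.
The effective rank is its value at the coarsest resolution $r=a_1$.
Resolutions below one govern the usual estimation error, and resolutions above one govern overconfidence.

\subsection{Literature review}
\subsubsection{Logistic regression with large signals}
In the proportional regime, \citet{candes2020} locate the threshold of linear separability and \citet{sur2019} show that the maximum likelihood estimator is inflated; \citet{bai2021} study the resulting overconfidence.
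The second term of \eqref{eq:intro} is a non-asymptotic, anisotropic form of this phenomenon.
\citet{kuchelmeister2024}, \citet{hsu2024}, and \citet{chen2026} track the signal strength in parameter estimation with isotropic Gaussian inputs and probit or logistic labels.

The closest result on the excess risk is that of \citet{chardon2024}, which sharpens the analysis of \citet{ostrovskii2021}.
They treat the unconstrained estimator, including misspecified models, when $n$ exceeds $p$ times the signal strength.
Like them, we combine a lower bound on the empirical curvature with an upper bound on the empirical gradient.
Section \ref{sec:discussion} compares the conclusions.

\subsubsection{Dimension-free and localized bounds}
\citet{nakakita2025} proves concentration of the uniform deviation around its mean.
\citet{bach2010} and \citet{marteau2019} obtain dimension-free fast rates for penalized estimators by self-concordance, and \citet{alquier2019} treat general penalties under a Bernstein condition.
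\citet{zhou2022} give generalization bounds for Gaussian multi-index models through Moreau envelopes.
The first term of \eqref{eq:intro} is the fixed point familiar from local Rademacher complexities \citep{bartlett2005}, and local Gaussian widths also govern convex least squares \citep{chatterjee2014}.
We are not aware of earlier matching upper and lower bounds for logistic regression that are uniform in the spectrum and the radius.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$, and $a_\pm=(\pm a)\vee0$.
The letters $c,C$ denote positive absolute constants which may change between occurrences.
We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$.
The Gaussian width of a bounded set $T\subset\R^p$ is $\omega(T):=\E\sup_{\bu\in T}\ip{\bg}{\bu}$, where $\bg\sim\mathcal N(\zero,\bfI_p)$.

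\subsection{Paper outline}
Section \ref{sec:main} states the results and Section \ref{sec:discussion} discusses them.
Section \ref{sec:proof} derives them from four propositions, which are proved in the Appendix.

\section{Main results}\label{sec:main}

\subsection{Assumption}
\begin{assumption}\label{ass}
The pairs $(\bX_i,Y_i)$ are i.i.d., and $\bX_i\sim\mathcal N(\zero,\bSigma)$ with $\bSigma$ positive definite.
The set $\Theta\subset\R^p$ is compact, convex, and symmetric about $\zero$, and $B:=\max_{\btheta\in\Theta}\|\bSigma^{1/2}\btheta\|\ge1$.
\end{assumption}
We call the conditional law of $Y_i$ given $\bX_i$ the \emph{label law}; it is unrestricted.
The estimator $\hat\btheta$ is any measurable minimizer of $\Risk_n$ on $\Theta$.
The worst-case generalization gap, the worst-case excess risk, and the minimax excess risk are
\begin{gather*}
\Gap:=\sup\E\big[\Risk(\hat\btheta)-\Risk_n(\hat\btheta)\big],\qquad
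\Exc:=\sup\E\big[\Risk(\hat\btheta)-\Risk(\btheta^*)\big],\\
\Mm:=\inf_{\tilde\btheta}\sup\E\big[\Risk(\tilde\btheta)-\Risk(\btheta^*)\big].
\end{gather*}
The suprema are over label laws, with $n$, $\bSigma$, and $\Theta$ fixed.
The infimum is over all possibly randomized $\Theta$-valued estimators, which may use $\bSigma$.
Since $\E[\Risk_n(\hat\btheta)]\le\Risk(\btheta^*)$, we have $\Mm\le\Exc\le\Gap$.

\begin{definition}
Let $K:=\bSigma^{1/2}\Theta$. For $r>0$, put
\begin{equation*}
w(r):=\omega(\{\bbeta\in K;\|\bbeta\|\le r\}),\qquad d(r):=\frac{w(r)^2}{r^2},\qquad q(r):=1\wedge\frac{d(r)}n.
\end{equation*}
We define $\Phi:=\Phi_1+\Phi_2+\Phi_3$, where
\begin{equation*}
\Phi_1:=\sup_{0<r\le1}\big(r^2\wedge q(r)\big),\quad
\Phi_2:=\sup_{r\ge1}\big(rq(r)\wedge Bq(r)^2\big),\quad
\Phi_3:=\frac{B\sqrt{\log(e(B\wedge n))}}n.
\end{equation*}
\end{definition}

If $\Theta$ is the Euclidean ball of radius $R$, then $B=a_1$, and Lemma \ref{lem:ball} gives
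\begin{equation}\label{eq:ball}
d(r)\asymp\sum_j\Big(1\wedge\frac{a_j^2}{r^2}\Big),\qquad d(B)\asymp\er(\bSigma).
\end{equation}
The same lemma shows that $\Phi$ has the order of the right-hand side of \eqref{eq:intro} when $q(1)<1$.

\subsection{Main theorems}
\begin{theorem}\label{thm:main}
There is an absolute constant $c_0\in(0,1)$ such that the following hold under Assumption \ref{ass}.
\begin{itemize}
\item[(i)] For every label law and $\delta\in(0,1)$, with probability at least $1-\delta$, for all $\btheta\in\Theta$,
\begin{equation}\label{eq:main}
\Risk_n(\btheta)-\Risk_n(\btheta^*)\ge c\big(\Risk(\btheta)-\Risk(\btheta^*)\big)-C\big(\Phi_1+\Phi_2+\Phi_3\log(e/\delta)\big).
\end{equation}
Consequently, $\Exc\le\Gap\lesssim\Phi$.
\item[(ii)] If $q(B)\le c_0$, then $\Gap\asymp\Phi$. If $q(B)>c_0$, then $\Gap\gtrsim1$.
\item[(iii)] If $q(B)\le c_0$ and $p\le n$, then $\Exc\asymp\Phi$.
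\end{itemize}
\end{theorem}
In particular, $1\wedge\Gap\asymp1\wedge\Phi$ in every case.

The next theorem shows which part of $\Phi$ is unavoidable. Put
\begin{equation*}
s_n:=\frac{\sqrt n}{(\log(en))^{1/4}},\qquad \Phi_3^*:=\Phi_3\wedge\frac1{s_n}.
\end{equation*}
For a Euclidean ball, let $\Phi_1^*$ be the value of $\Phi_1$ for the problem restricted to the leading $n\wedge p$ eigenvectors of $\bSigma$.

\begin{theorem}\label{thm:minimax}
Suppose that Assumption \ref{ass} holds.
\begin{itemize}
\item[(i)] Let $s:=B\wedge s_n\wedge q(1)^{-1}$. For every label law, a minimizer of $\Risk_n$ on $\{\btheta\in\Theta;\|\bSigma^{1/2}\btheta\|\le s\}$ has expected excess risk over $\btheta^*$ at most $C(\Phi_1+\Phi_3^*)$.
\item[(ii)] If $p\le n$, then $\Mm\asymp\Phi_1+\Phi_3^*$.
\item[(iii)] If $\Theta$ is a Euclidean ball, then $\Mm\asymp\Phi_1^*+\Phi_3^*$ for all $p$ and $n$.
\end{itemize}
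\end{theorem}
Thus a cap on the variance of the score removes $\Phi_2$ and stops the growth of $\Phi_3$ in $B$.

\subsection{Necessary and sufficient condition for consistency}
\begin{corollary}\label{cor:consistency}
Let $p$, $\bSigma$, and $R$ depend on $n$, let $\Theta$ be the Euclidean ball of radius $R$, and suppose that Assumption \ref{ass} holds for each $n$.
The following are equivalent as $n\to\infty$:
\begin{itemize}
\item[(a)] $\Exc\to0$;
\item[(b)] $\Gap\to0$;
\item[(c)] $\displaystyle\frac1n\sum_j(1\wedge a_j^2)+\max_{j:a_j\ge1}\min\Big\{\frac{a_jj}n,\frac{a_1j^2}{n^2}\Big\}+\frac{a_1\sqrt{\log(ea_1)}}n\to0$.
\end{itemize}
\end{corollary}
If $a_1$ is bounded, then (c) reduces to $\er(\bSigma)/n\to0$.
The condition of \citet{nakakita2024} is therefore necessary for consistency in that case.

\subsection{Idea of the proof}
For the upper bound, we expand $\Risk_n$ to first order at $\btheta^*$.
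The remainder does not depend on the labels, as \citet{nakakita2024} observed for the Laplacian.
It is also non-negative, so we may discard all observations outside a thin slab around the decision boundary of $\btheta^*$ and truncate the rest, as in the small-ball method of \citet{mendelson2015}.
The width of the slab depends on $\btheta$.
This lets one argument cover parameters that are much longer or much shorter than $\btheta^*$.

The labels enter only through the gradient.
Optimality of $\btheta^*$ limits the mass of misclassified points at each distance from its boundary.
We deduce that the gradient, in directions orthogonal to $\btheta^*$, is as well concentrated as in a correctly specified model.

The lower bounds use three kinds of labels.
Pure noise gives $\Phi_1$.
Flipping the labels in a slab of width about $q(r)$ gives $\Phi_2$: the parameter space is rich enough to fit all the flipped points, and the likelihood then prefers a long vector.
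Flipping the labels on a remote set of probability about $1/n$ gives $\Phi_3$ for large $B$, because the sample is likely to miss this set.

\section{Discussions}\label{sec:discussion}
We first compare Theorem \ref{thm:main} with the uniform law.
Symmetrization and contraction give $\E\sup_\Theta|\Risk_n-\Risk|\lesssim\omega(K)/\sqrt n$.
This order is attained when the labels are independent fair signs.
Indeed, the values of $\Risk_n-\Risk$ at $-\btheta$ and $\btheta$ then differ by $n^{-1}\sum_iY_i\ip{\bX_i}{\btheta}$.
For balls, the uniform law in expectation thus holds over all label laws exactly when $R^2\tr(\bSigma)=o(n)$.

For $\bSigma=\bfI_p$, $R\ge1$, and $p\le cn$, our results read
\begin{equation}\label{eq:iso}
\Exc\asymp\Gap\asymp\frac pn+\frac{Rp^2}{n^2}+\frac{R\sqrt{\log(e(R\wedge n))}}n,\qquad
\Mm\asymp\frac pn+\frac{R\sqrt{\log(eR)}}n\wedge\frac{(\log(en))^{1/4}}{\sqrt n}.
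\end{equation}
Take $p\asymp n^{3/4}$.
The uniform law requires $R=o(n^{1/8})$, the estimator $\hat\btheta$ is consistent exactly when $R=o(n^{1/2})$, and the estimator of Theorem \ref{thm:minimax} is consistent for every $R$.

For an anisotropic example, let $\lambda_j=j^{-2\nu}$ with a fixed $\nu>1/2$ and $p\ge n$.
The effective rank is bounded, and the uniform law requires $R^2=o(n)$ whatever $\nu$ is.
Consistency holds exactly when $R^{1/\nu}+R\sqrt{\log(eR)}=o(n)$.

Under misspecification, \citet{chardon2024} bound the excess risk of the unconstrained estimator by $(p+S\log\delta^{-1})/n$ when $n\gtrsim S(p+S\log\delta^{-1})$, both up to powers of $\log S$.
Here $S$ is the signal strength of the population minimizer.
Their result allows non-Gaussian designs and adapts to $S$, whereas ours concerns the worst label law for a given radius.
The middle term of $\Exc$ in \eqref{eq:iso} exceeds $p/n$ precisely when $n<Rp$, a range their theorem does not reach when $S\asymp R$.
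The slow $n^{-1/2}$ term in $\Mm$ is related to the distribution-free lower bounds of \citet{hazan2014}; here it occurs with Gaussian inputs.

Some cases remain open.
For balls with $p>n$ and $q(B)\le c_0$, our proofs give $\Exc\asymp\Phi$ whenever $\Phi_1\asymp\Phi_1^*$, for instance if $\sum_{j>n}\lambda_j\lesssim n\lambda_n$.
For heavier spectral tails, as in benign overfitting \citep{bartlett2020}, we determine $\Gap$, $\Mm$, and whether $\Exc\to0$, but not the order of $\Exc$.
When $q(B)>c_0$, we only place $\Gap$ between $c$ and $CB$.
Our proofs also rely on Gaussianity, which is stronger than the concentration property assumed by \citet{nakakita2024}.

\section{Proof of the main theorems}\label{sec:proof}

\subsection{Preliminary results}
\subsubsection{Whitening and basic facts}
Put $\bZ_i=\bSigma^{-1/2}\bX_i$ and $\bbeta=\bSigma^{1/2}\btheta\in K$, and write $L_n(\bbeta)$ and $L(\bbeta)$ for the risks.
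Let $(\bZ,Y)$ be a generic observation.
The function $w$ is concave and non-decreasing.
Hence $d$ and $q$ are continuous and non-increasing, while $r^2d(r)$ and $r^2q(r)$ are non-decreasing.
Together with the fact that $K$ contains a centred segment of length $2B$, this gives
\begin{equation}\label{eq:basic}
w(r)\ge\sqrt{2/\pi}\,(r\wedge B),\qquad q(1)\le\Phi_1\le\sqrt{q(1)},\qquad q(1)^2\le\Phi_2\le Bq(1)^2.
\end{equation}
The number $r_0:=\sqrt{\Phi_1}\le1$ satisfies $q(r_0)\ge\Phi_1$, and hence
\begin{equation}\label{eq:r0}
w(r_0)\ge\sqrt n\,r_0^2.
\end{equation}

For a unit vector $\be$, let $G=\ip{\bZ}{\be}$ and $G_i=\ip{\bZ_i}{\be}$.
Set $\gamma:=1/\sqrt{2\pi}$ and $\bmu:=\E[Y\bZ]/2$.
For $z\ge0$, set $\psi(z):=\E[\ell(z|G|)]$ and $f(z):=\psi(z)+\gamma z$.
Since $\ell(y)=\ell(|y|)+(|y|-y)/2$,
\begin{equation}\label{eq:pop}
L(\bbeta)=f(\|\bbeta\|)-\ip{\bmu}{\bbeta},\qquad L(z\be)=\psi(z)+\eta z,\qquad \eta:=\E[|G|\,\ind(YG<0)].
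\end{equation}
From $e^{-|y|}/4\le\ell''(y)\le e^{-|y|}\wedge(1/4)$ and $\psi(\infty)=\psi'(\infty)=0$, we get
\begin{equation}\label{eq:psi}
\psi''(z)\asymp(1+z)^{-3},\qquad-\psi'(z)\asymp(1+z)^{-2},\qquad\psi(z)\asymp(1+z)^{-1}.
\end{equation}
Moreover, $\psi'(0)=-\gamma$ and $0\le f'(z)\le(z/4)\wedge\gamma$.
If the label law depends on $\bZ$ only through $G$ and $\eta\le\gamma$, then $\bmu=(\gamma-\eta)\be$, and so
\begin{equation}\label{eq:radial}
L(\bbeta)\ge\psi(\|\bbeta\|)+\eta\|\bbeta\|\qquad\text{for all }\bbeta\in\R^p.
\end{equation}

\subsubsection{Empirical curvature and gradient}\label{sec:coordinates}
Fix a label law and write $\bbeta^*=s_*\be$ with $s_*\ge0$ and $\|\be\|=1$. Let $s:=1\vee s_*\le B$.
For $\bbeta=a\be+\bu\in K$ with $\bu\perp\be$, define the following functions of $\bbeta$:
\begin{equation*}
\rho:=\sqrt{\|\bu\|^2+a_-^2+\frac{(a-s_*)^2}{s^2}},\qquad t:=1+\|\bbeta\|,\qquad h:=\frac{1+\rho}t,\qquad\Delta:=\frac{\rho^2}t.
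\end{equation*}
The quantity $h$ will be the width of the slab.
We have $\rho\le\sqrt2\,t$, $t\le2B$, and $t\le1+s+s\rho+\rho\le2s(1+\rho)$. Therefore
\begin{equation}\label{eq:geometry}
\rho<3B,\qquad\frac1{2s}\le h<3,\qquad\Delta\ge\frac{\rho^2}{2B}.
\end{equation}
Let
\begin{equation*}
\Lambda(y_0,y):=\int_{y_0}^y\ell''(z)(y-z)\,\diff z,\qquad D_n(\bbeta):=\frac1n\sum_{i=1}^n\Lambda(s_*G_i,\ip{\bZ_i}{\bbeta}),
\end{equation*}
and put $D:=\E[D_n]$ and $\bxi:=\nabla L_n(\bbeta^*)-\nabla L(\bbeta^*)$.
As $\ell''$ is even, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\begin{aligned}
L(\bbeta)-L(\bbeta^*)&=\ip{\nabla L(\bbeta^*)}{\bbeta-\bbeta^*}+D(\bbeta),\\
L_n(\bbeta)-L_n(\bbeta^*)&=\ip{\nabla L(\bbeta^*)}{\bbeta-\bbeta^*}+D_n(\bbeta)+\ip{\bxi}{\bbeta-\bbeta^*}.
\end{aligned}
\end{equation}
The common first term is non-negative on $K$.
For $x\in[1,n]$, put
\begin{equation*}
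Q:=\Big(\sqrt{\frac hn}+\frac{\sqrt x}n\Big)w(\rho).
\end{equation*}

\begin{proposition}\label{prop:curvature}
We have $D(\bbeta)\lesssim\Delta$ on $K$.
With probability at least $1-Ce^{-x}$, for all $\bbeta\in K$,
\begin{equation*}
D_n(\bbeta)\ge c\Delta-CQ-CBx/n.
\end{equation*}
\end{proposition}

\begin{proposition}\label{prop:gradient}
For every $\varepsilon>0$, with probability at least $1-Ce^{-x}$, for all $\bbeta\in K$,
\begin{equation*}
|\ip{\bxi}{\bbeta-\bbeta^*}|\le\varepsilon\Delta+CQ+C_\varepsilon\Phi_3x,
\end{equation*}
where $C_\varepsilon$ depends only on $\varepsilon$.
\end{proposition}

\subsubsection{Inflation of the estimator}
The notation of Section \ref{sec:coordinates} is used only for the upper bound.
In the lower bounds, $\be$ is a unit vector with $B\be\in K$.

\begin{proposition}\label{prop:inflation}
There are absolute constants $\kappa,\alpha_0,\varepsilon_0\in(0,1)$ with the following property.
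Let $r\ge1$, $0<s\le B$, and $\alpha:=r/s\le\alpha_0$.
Suppose that $\kappa d(r)\le n\alpha$, with equality if $r>1$.
Let $Y$ be a function of $G$ that equals $\sgn(G)$ when $|G|>\alpha$.
Then, with probability at least $1/2$, every minimizer of $L_n$ on $K$ has norm greater than $\varepsilon_0s$.
\end{proposition}

\subsubsection{Lower bounds for arbitrary estimators}
\begin{proposition}\label{prop:lower}
We have $\Mm\gtrsim\Phi_3^*$. If $p\le n$, then also $\Mm\gtrsim\Phi_1$.
\end{proposition}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
(Step 1) Suppose that $q(B)<1$ and $x\in[1,n]$. We show that for every $A\ge1$ and $\bbeta\in K$,
\begin{equation}\label{eq:absorb}
AQ\le\Delta+C_A(\Phi_1+\Phi_2+Bx/n).
\end{equation}
Let $r_1$ be the smallest $r>0$ with $d(r)/n\le r^2\wedge1$.
Then $r_1\le B$, and equality holds at $r_1$.
Hence $w(r_1)/\sqrt n=r_1^2\wedge r_1\le\Phi_1+\Phi_2$.
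If $\rho\le r_1$, then $Q\lesssim w(r_1)/\sqrt n$ and \eqref{eq:absorb} follows.

If $\rho>r_1$, then $w(\rho)=\rho\sqrt{nq(\rho)}$.
Since $h\rho^2=(1+\rho)\Delta$, \eqref{eq:geometry} gives
\begin{equation*}
AQ-\Delta=A\sqrt{(1+\rho)q(\rho)\Delta}+A\rho\sqrt{\frac{q(\rho)x}n}-\Delta\le2A^2(1+\rho)q(\rho)-\frac{\rho^2}{4B}+\frac{3ABx}n.
\end{equation*}
For $\rho\le1$, we use $q(\rho)\le q(r_1)=r_1^2\le\Phi_1$.
For $\rho\ge1$, the first two terms on the right add up to at most $\min\{4A^2\rho q(\rho),16A^4Bq(\rho)^2\}\le16A^4\Phi_2$.

(Step 2) We prove (i). Choose $x\asymp\log(e/\delta)$ with $x\ge1$ such that the exceptional probabilities below add up to at most $\delta$.
If $q(B)<1$ and $x\le n$, apply Proposition \ref{prop:curvature}, Proposition \ref{prop:gradient} with a small $\varepsilon$, and \eqref{eq:absorb} with a large $A$.
They give
\begin{equation*}
D_n(\bbeta)+\ip{\bxi}{\bbeta-\bbeta^*}\ge cD(\bbeta)-C(\Phi_1+\Phi_2+\Phi_3x)
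\end{equation*}
on $K$, with $c\le1$. Now \eqref{eq:main} follows from \eqref{eq:taylor}.

If $q(B)=1$ or $x>n$, then $\Phi_2+\Phi_3x\gtrsim B(1+x/n)$.
Here \eqref{eq:main} follows from $L_n\ge0$, from $L(\bbeta)-L(\bbeta^*)\le2B$, and from
$L_n(\bbeta^*)\le1+Bn^{-1}\sum_i|G_i|\le1+B(1+\sqrt{2x/n})$, which holds with probability at least $1-e^{-x}$.

At $\hat\bbeta$, inequality \eqref{eq:main} bounds both of the non-negative variables $L(\hat\bbeta)-L(\bbeta^*)$ and $L_n(\bbeta^*)-L_n(\hat\bbeta)$.
Their sum has expectation $\E[L(\hat\bbeta)-L_n(\hat\bbeta)]$.
Integrating the tail yields $\Gap\lesssim\Phi$.

(Step 3) We show that $\Gap\gtrsim\Phi_1$.
Let the labels be fair signs independent of the inputs, so that $L\ge\log2$.
The vectors $Y_i\bZ_i$ are standard Gaussian; let $\bzeta$ be their average.
Let $W$ be the maximum of $\ip{\bzeta}{\bbeta}$ over $\bbeta\in K$ with $\|\bbeta\|\le r_0$.
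By \eqref{eq:r0}, $\E[W]\ge r_0^2$.
By the Gaussian Poincar\'e inequality and \eqref{eq:basic}, $\mathrm{Var}(W)\le r_0^2/n\lesssim(\E[W])^2$.
The Paley--Zygmund inequality gives $\E[W\wedge r_0^2]\ge c_1r_0^2$ for an absolute $c_1\in(0,1)$.

Choose $\bbeta_0\in K$, depending only on $\bzeta$, with $\|\bbeta_0\|\le r_0$ and $\ip{\bzeta}{\bbeta_0}=W\wedge r_0^2$.
Then $\E[\ip{\bZ_i}{\bbeta_0}^2|\bzeta]\le r_0^4+r_0^2\le2r_0^2$.
Since $\ell(y)\le\log2-y/2+y^2/8$,
\begin{equation*}
\Gap\ge\log2-\E[L_n(c_1\bbeta_0)]\ge c_1^2r_0^2/4\gtrsim\Phi_1.
\end{equation*}

(Step 4) Set $c_0:=\alpha_0^3$, and suppose in this step and the next that $q(B)\le c_0$. We prove that
\begin{equation}\label{eq:dichotomy}
\Exc\gtrsim\Phi_2\qquad\text{or}\qquad Bq(1)\le C.
\end{equation}
Let $\alpha(r):=\kappa d(r)/n$, and let $r_2\in(0,B)$ be the unique solution of $r=B\alpha(r)$.
Since $r^2\alpha(r)$ is non-decreasing, $\alpha(r_2)^3=r_2^2\alpha(r_2)/B^2\le\alpha(B)\le c_0$. Thus $\alpha(r_2)\le\alpha_0$.

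Take any $r\in[1,r_2]$ with $\alpha:=\alpha(r)\le\alpha_0$, and put $s:=r/\alpha\le B$.
Let $Y=-\sgn(G)$ for $|G|\le\alpha$ and $Y=\sgn(G)$ otherwise.
Then $c\alpha^2\le\eta\le\gamma\alpha^2$, and $\min_KL\le L(\be/\alpha)\lesssim\alpha$ by \eqref{eq:pop} and \eqref{eq:psi}.
By Proposition \ref{prop:inflation} and \eqref{eq:radial}, $L(\hat\bbeta)\ge\varepsilon_0\eta s\gtrsim r\alpha$ with probability at least $1/2$.
Hence there is an absolute $C_0\ge1$ such that
\begin{equation}\label{eq:band}
\Exc\gtrsim r\alpha(r)\qquad\text{whenever }C_0\le r\le r_2\text{ and }\alpha(r)\le\alpha_0.
\end{equation}

If $r_2<C_0$, then $B\alpha(C_0)\le C_0$, and so $Bq(1)\le C_0^3/\kappa$.
Suppose that $r_2\ge C_0$.
Restricting the supremum in $\Phi_2$ to $r'\ge C_0$ loses at most a factor $C_0^4$, because $q(C_0)\ge q(1)/C_0^2$.
If $r'\ge r_2$, then \eqref{eq:band} with $r=r_2$ gives $\Exc\gtrsim B\alpha(r_2)^2\gtrsim Bq(r')^2$.
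If $C_0\le r'<r_2$, let $r$ be the smallest point of $[r',r_2]$ with $\alpha(r)\le\alpha_0$.
Then $\alpha(r)=\alpha_0\wedge\alpha(r')\gtrsim q(r')$, and \eqref{eq:band} gives $\Exc\gtrsim r'q(r')$.
This proves \eqref{eq:dichotomy}.

(Step 5) We show that $\Exc\gtrsim\Phi_3$.
Choose $b$ with $\Pr(|G|\ge b)=1/(8n)$.
Let $Y=-\sgn(G)$ for $|G|\ge b$ and $Y=\sgn(G)$ otherwise.
Then $\eta\le\gamma$ and $\eta\asymp\sqrt{\log(en)}/n=s_n^{-2}$, so $\Phi_3\lesssim B\eta$.
Let $C_1$ be a large absolute constant.
If $B\le C_1/\sqrt\eta$, then $\Phi_3\lesssim\Phi_3^*$, and Proposition \ref{prop:lower} applies.

Otherwise, apply Proposition \ref{prop:inflation} to the noiseless labels $\sgn(G_i)$, with $s=B$ and $r=1\vee r_2$.
Its conditions hold by the definition of $r_2$ and because $B\ge1/\alpha_0$.
With probability at least $7/8$, these labels coincide with the observed ones.
Therefore $L(\hat\bbeta)\ge\varepsilon_0B\eta$ with probability at least $3/8$.
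On the other hand, $\min_KL\le L(\be/\sqrt\eta)\le C\sqrt\eta\le\varepsilon_0B\eta/2$.
Hence $\Exc\gtrsim B\eta\gtrsim\Phi_3$.

(Step 6) In the second case of \eqref{eq:dichotomy}, $\Phi_2\lesssim\Phi_1$ by \eqref{eq:basic}.
Thus $\Exc+\Phi_1\gtrsim\Phi$ whenever $q(B)\le c_0$.
With Step 3, this gives the first claim of (ii); with Proposition \ref{prop:lower}, it gives (iii).
If $q(B)>c_0$, then $\Gap\gtrsim\Phi_1\ge q(1)>c_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}
\begin{proof}
(Step 1) Note that $n^{1/4}\le s_n\le n$, so $1\le s\le B$.
Apply Theorem \ref{thm:main}(i) to $K_s:=\{\bbeta\in K;\|\bbeta\|\le s\}$.
By \eqref{eq:basic}, the expected excess risk over $\min_{K_s}L$ is at most
\begin{equation*}
C\big(\Phi_1+sq(1)^2+s\sqrt{\log(es)}/n\big)\lesssim\Phi_1+\Phi_3^*.
\end{equation*}
If $s=B$, then $K_s=K$.
Otherwise, \eqref{eq:pop} shows that shortening $\bbeta^*$ to length at most $s$ increases the risk by at most $\psi(s)\lesssim1/s$.
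Either $1/s=q(1)\le\Phi_1$, or $s=s_n<B$ and $1/s\lesssim\Phi_3^*$.
This proves (i), and (ii) follows from Proposition \ref{prop:lower}.

(Step 2) For (iii), we may assume that $p>n$.
In the eigenbasis of $\bSigma$, the set $K$ is the ellipsoid with semi-axes $a_j$.
The problem on the first $n$ coordinates satisfies Assumption \ref{ass} with the same $B$, and its minimax risk is of order $\Phi_1^*+\Phi_3^*$ by (ii).

Suppose that the labels depend only on these coordinates.
The remaining inputs are then independent noise, and by \eqref{eq:pop} projecting an estimator onto the first $n$ coordinates does not increase its risk.
This gives the lower bound.

For an arbitrary label law, $L$ is $1$-Lipschitz and $L(\zero)<1$.
Discarding the last $p-n$ coordinates thus increases the minimal risk by at most $a_n\wedge1$.
Taking $r^2=a_n\wedge1$ in \eqref{eq:ball} shows that $a_n\wedge1\lesssim\Phi_1^*$.
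This gives the upper bound.
\end{proof}

\subsection{Proof of Corollary \ref{cor:consistency}}
\begin{proof}
By \eqref{eq:basic} and Lemma \ref{lem:ball}, (c) is equivalent to $\Phi\to0$, and also to $\Phi_2+\Phi_3\to0$.
Hence (c) implies (b), which implies (a). Assume (a).

(Step 1) We show that $\er(\bSigma)/n\to0$.
Otherwise, pass to a subsequence on which this ratio is bounded below; constants in this step may depend on the lower bound.
Theorem \ref{thm:minimax}(iii) gives $\sum_{j\le n}(1\wedge a_j^2)=o(n)$, and so $\sum_{j\le n}a_j^2=o(nB^2)$.
Since $\sum_ja_j^2=B^2\er(\bSigma)$, eventually $p>n$ and
\begin{equation*}
\tau^2:=\frac1n\sum_{j>n}a_j^2\gtrsim B^2,\qquad a_n^2=o(\tau^2).
\end{equation*}
In the eigenbasis, let $\bGamma:=(\sum_{j>n}a_j^2Z_{ij}Z_{i'j})_{i,i'\le n}$.
For a unit vector $\bv$ and $\varepsilon\in(0,1)$, Bernstein's inequality gives
$\Pr(|\bv^\top\bGamma\bv-n\tau^2|>\varepsilon n\tau^2)\le2\exp(-c\varepsilon^2n\tau^2/a_n^2)$.
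A union bound over a $1/4$-net shows that $\|\bGamma/(n\tau^2)-\bfI_n\|=o_\Pr(1)$.
Also, $\|(Z_{ij})_{i,j\le n}\|\le3\sqrt n$ with probability tending to one.

Let $y_i:=Y_i\ip{\bZ_i}{\hat\bbeta}$, and let $v_i>0$ be proportional to $-\ell'(y_i)$, with $\|\bv\|^2=n$.
The vector $-\nabla\Risk_n(\hat\btheta)$ is a positive multiple of $\bg$, where $g_j:=a_jn^{-1}\sum_iv_iY_iZ_{ij}$.
With probability tending to one, the first $n$ coordinates of $\bg$ have norm at most $3B$, and the others have norm $\tau(1+o_\Pr(1))$.
In particular $\bg\ne\zero$, and optimality forces $\hat\btheta=R\bg/\|\bg\|$. It follows that
\begin{equation}\label{eq:kkt}
\|\bg\|\asymp\tau,\qquad\hat\beta_1=Bg_1/\|\bg\|,\qquad|\hat\beta_1|\le\min\{(1-c)B,CB^2/\tau\}.
\end{equation}

First take $Y_i=\sgn(Z_{i1})$.
By \eqref{eq:pop} and the monotonicity of $f$, the excess risk is at least $\psi(|\hat\beta_1|)-\psi(B)$.
Thus (a) and \eqref{eq:kkt} force $B\to\infty$ and $B^2/\tau\to\infty$. In particular, $\tau\to\infty$.

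Next flip each of these labels independently with probability $1/4$.
Then $\eta=\gamma/2$, so (a) and \eqref{eq:radial} give $\|\hat\bbeta\|=O_\Pr(1)$.
The first $n$ coordinates contribute a vector of norm $O_\Pr(\sqrt n)$ to $\by=(y_i)$.
The estimate on $\bGamma$ therefore yields
\begin{equation*}
\by=\frac{\tau^2}{\|\bg\|}(\bv+\bv'),\qquad\|\bv'\|=o_\Pr(\sqrt n).
\end{equation*}
Let $\bv^\circ$ be $\bv$ with its average subtracted.
Since $v_i$ is a decreasing function of $y_i$, we have $\ip{\bv^\circ}{\by}\le0$, and so $\|\bv^\circ\|\le\|\bv'\|$.
Hence $n^{-1}\sum_i(v_i-1)^2=o_\Pr(1)$ and $g_1=B(\gamma+o_\Pr(1))$.
By \eqref{eq:kkt}, $\hat\beta_1\asymp B^2/\tau\to\infty$ in probability, which contradicts $\|\hat\bbeta\|=O_\Pr(1)$.

(Step 2) Now $q(B)\to0$, so Steps 4 and 5 of the proof of Theorem \ref{thm:main} apply.
They give $\Phi_3\to0$ and, for each large $n$, either $\Phi_2\lesssim\Exc$ or $Bq(1)\le C$.
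In the latter case, $\Phi_2\lesssim q(1)$ and $q(1)^3\le q(1)^2B^2q(B)\lesssim q(B)$.
Hence $\Phi_2\to0$.
\end{proof}

\begin{appendices}
\section{Known inequalities and Gaussian widths}
We use symmetrization and the contraction principle \citep[Chapter 11]{boucheron2013}, together with the following three results.

\emph{Talagrand's concentration inequality} \citep{bousquet2002}.
Consider a separable class of functions $g$ with $0\le g\le b$ and $\E[g(\bZ)^2]\le v$, and let $W:=\sup_g(\E[g(\bZ)]-n^{-1}\sum_ig(\bZ_i))$.
Then $W\le2\E[W]+C(\sqrt{vx/n}+bx/n)$ with probability at least $1-e^{-x}$.

\emph{Talagrand's comparison inequality} \citep[Sections 8.5 and 8.6]{vershynin2018}.
Let $T$ be a bounded subset of a Euclidean space, and let $\bzeta$ satisfy $\Pr(|\ip{\bzeta}{\bv}|\ge\sigma y)\le2e^{-y^2}$ for all $y>0$ and all unit vectors $\bv$ of that space.
Then $\sup_{\bu\in T}|\ip{\bzeta}{\bu}|\le C\sigma(\omega(T)+\sqrt x\sup_{\bu\in T}\|\bu\|)$ with probability at least $1-2e^{-x}$.

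\emph{Gordon's inequality} (\citealp{gordon1988}, in the form of \citealp{thrampoulidis2015}).
Let $V,T$ be compact sets and $\phi$ be continuous.
Let the matrix $\mathbf A$ and the vectors $\bg,\bg'$ have independent standard Gaussian entries. Then
\begin{equation*}
\Pr\Big(\min_{\bv\in V}\max_{\bu\in T}\big\{\bv^\top\mathbf A\bu+\phi(\bv)\big\}<0\Big)\le2\Pr\Big(\min_{\bv\in V}\max_{\bu\in T}\big\{\|\bv\|\ip{\bg}{\bu}+\|\bu\|\ip{\bg'}{\bv}+\phi(\bv)\big\}\le0\Big).
\end{equation*}

For a unit vector $\be$, let $\Pi$ be the orthogonal projection onto $\be^\perp$, and set
\begin{equation*}
T_r:=\{\Pi\bbeta;\bbeta\in K,\|\Pi\bbeta\|\le r\},\qquad S_r:=\{\bbeta\in K\cap\be^\perp;\|\bbeta\|\le r\}.
\end{equation*}

\begin{lemma}\label{lem:section}
We have $\omega(T_r)\le2w(r)+r$ and $\omega(S_r)\ge w(r)/2-r$.
\end{lemma}
\begin{proof}
Let $\bbeta_0$ maximize $\ip{\cdot}{\be}$ on the symmetric convex set $\{\bbeta\in K;\|\Pi\bbeta\|\le r\}$.
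For every $\bbeta$ in this set, some $z\in[-1,1]$ makes $\bbeta-z\bbeta_0$ orthogonal to $\be$, and then $\bbeta-z\bbeta_0\in2S_r$.
Hence $\omega(T_r)\le2\omega(S_r)+r$.
It remains to use $\omega(S_r)\le w(r)\le\omega(T_r)+r$.
\end{proof}

\begin{lemma}\label{lem:ball}
For a Euclidean ball, \eqref{eq:ball} holds.
If also $q(1)<1$, then $M\lesssim\Phi_2\lesssim q(1)+M$, where $M:=\max_{j:a_j\ge1}\min\{a_jj/n,Bj^2/n^2\}$.
\end{lemma}
\begin{proof}
The set $\{\bbeta\in K;\|\bbeta\|\le r\}$ lies between the ellipsoid with semi-axes $a_j\wedge r$ and $\sqrt2$ times that ellipsoid.
The width of an ellipsoid has the order of the Euclidean norm of its semi-axes, which gives \eqref{eq:ball}.
In particular $d(a_j)\gtrsim j$, so $M\lesssim\Phi_2$ when $q(1)<1$.

For $y\ge1$, the number $N(y):=\#\{j;a_j\ge y\}$ satisfies $N(y)/n\le M/y+\sqrt{M/B}$.
For $r\ge1$, we have $\sum_j(r^2\wedge a_j^2)=\sum_j(1\wedge a_j^2)+\int_1^r2yN(y)\,\diff y$.
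Thus $q(r)\lesssim(q(1)+M)/r+\sqrt{M/B}$.
Whichever of these two terms is larger, $rq(r)\wedge Bq(r)^2\lesssim q(1)+M$.
\end{proof}

\section{Proofs of the technical results}

\subsection{Proof of Proposition \ref{prop:curvature}}
\begin{proof}
We may assume that $\bbeta\ne\bbeta^*$. Put $H(z):=z^2/(1+|z|)$, so that $\Delta=hH(\rho)$.

(Step 1) By \eqref{eq:pop},
\begin{equation*}
D(\bbeta)=\big[f(\|\bbeta\|)-f(s_*)-f'(s_*)(\|\bbeta\|-s_*)\big]+f'(s_*)(\|\bbeta\|-a).
\end{equation*}
By \eqref{eq:psi}, the bracket is at most a constant times the same expression for $z\mapsto1/(1+z)$.
That expression equals $(\|\bbeta\|-s_*)^2/(t(1+s_*)^2)$, which is at most $4\Delta$ because $\|\bbeta-\bbeta^*\|\le2s\rho$.

The last term vanishes if $s_*=0$, so let $s_*>0$.
If $\|\bbeta\|\ge(s_*\wedge1)/2$, then $f'(s_*)/\|\bbeta\|\le3/t$ and $\|\bbeta\|-a\le2\rho^2/\|\bbeta\|$.
If not, then $t\le3/2$ and $\rho\ge(s_*\wedge1)/2$, while the last term is at most $(s_*\wedge1)^2$.
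In both cases it is at most $6\Delta$. Thus $D(\bbeta)\lesssim\Delta$.

(Step 2) We show that
\begin{equation}\label{eq:slab}
\E\big[\ind(|G|\le h)\min\{\Lambda(s_*G,\ip{\bZ}{\bbeta}),H(\rho)\}\big]\gtrsim\Delta.
\end{equation}
The integral defining $\Lambda$ shows that $\Lambda(y_0,y)\gtrsim H(y-y_0)$ for $|y_0|\le20$, and that $\Lambda(y_0,y)\ge\Lambda(y_1,y)$ for $y\le y_1\le y_0$.
Write $y_0=s_*G$ and $y=\ip{\bZ}{\bbeta}=aG+\|\bu\|G'$, with $G'$ standard Gaussian and independent of $G$.
The event $E:=\{h/2\le G\le h\}$ has probability at least $ch$.
Note also that $a<0$ implies $\|\bbeta\|\le\rho$, and hence $h\ge1$.

Suppose that $sh\le20$. On $E$, we have $|y_0|\le20$.
If in addition $|G'|\ge1$ and $(a-s_*)G'\ge0$, then
\begin{equation*}
|y-y_0|\ge|a-s_*|h/2+\|\bu\|\ge\max\Big\{\|\bu\|,\frac{a_-}2,\frac{|a-s_*|}{4s}\Big\}\ge\frac\rho7.
\end{equation*}

Suppose that $sh>20$. Then $s=s_*$, and $y_0\ge10$ on $E$.
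Moreover, $|a-s_*|/s\le1+t/s\le1+(1+\rho)/20$, which gives $1+\rho\le3+2(\|\bu\|+a_-)$.
Consider $E\cap\{G'\le-3\}$.
If $a\ge0$, then $y\le th-3\|\bu\|\le3-\|\bu\|$; if $a<0$, then $y\le-a_-/2-3\|\bu\|$.
In either case $4-y\ge(1+\rho)/4$, and so $\Lambda(y_0,y)\ge\Lambda(4,y)\gtrsim H(\rho)$.

In both situations, $\Lambda(y_0,y)\gtrsim H(\rho)$ on a subevent of $E$ of probability at least $ch$. This proves \eqref{eq:slab}.

(Step 3) For integers $j,k\ge0$, let $\rho_j:=3B2^{-j}$ and $t_k:=2B2^{-k}$.
Consider the shell of those $\bbeta\in K$ with $\rho\in(\rho_j/2,\rho_j]$ and $t\in(t_k/2,t_k]$.
These shells cover $K\setminus\{\bbeta^*\}$, and they are empty for $k>j$ because $\rho\le\sqrt2\,t$.
On each shell, $h$, $\Delta$, and $Q$ vary by bounded factors.

Fix a non-empty shell, let $\bar h$ be the supremum of $h$ on it, and set
\begin{equation*}
g_{\bbeta}(\bZ):=\ind(|G|\le\bar h)\min\{\Lambda(s_*G,\ip{\bZ}{\bbeta}),H(\rho_j)\}.
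\end{equation*}
Let $W$ be the supremum of $\E[g_{\bbeta}(\bZ)]-n^{-1}\sum_ig_{\bbeta}(\bZ_i)$ over the shell.
By \eqref{eq:slab}, $D_n(\bbeta)\ge c_1\Delta-W$ there, for an absolute $c_1>0$.

There is a number $a_0$ such that $|a-a_0|\bar h\lesssim\rho_j$ on the shell.
If $\rho_j\ge1/2$, take $a_0=0$ and use $|a|h\le1+\rho$.
If $\rho_j<1/2$, take $a_0=s_*$; then $|a-s_*|\le s\rho_j\le s/2$, so that $t\ge s/2$ and $\bar h\le3/s$.

The function $\Lambda(y_0,\cdot)$ is $1$-Lipschitz, and $\Pi\bZ_i$ is independent of $G_i$.
With independent Rademacher signs $\varepsilon_i$, symmetrization and contraction give
\begin{align*}
\E[W]&\le\frac2n\E\sup_{\bbeta}\sum_{i=1}^n\varepsilon_i\ind(|G_i|\le\bar h)\big((a-a_0)G_i+\ip{\bZ_i}{\bu}\big)\\
&\lesssim\sqrt{\bar h/n}\,\big(\rho_j+\omega(T_{\rho_j})\big)\lesssim\sqrt{\bar h/n}\,w(\rho_j)\lesssim Q,
\end{align*}
where we used Lemma \ref{lem:section} and \eqref{eq:basic}.

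Apply Talagrand's concentration inequality with $b=H(\rho_j)$ and $v=\bar hH(\rho_j)^2\lesssim H(\rho_j)\Delta$.
With probability at least $1-e^{-x-j}$, throughout the shell,
\begin{equation*}
W\le CQ+\frac{c_1\Delta}2+\frac{CH(\rho_j)(x+j)}n.
\end{equation*}
Finally, $H(\rho_j)(x+j)\le3B2^{-j}(x+j)\lesssim Bx$ and $\sum_j(j+1)e^{-x-j}\lesssim e^{-x}$.
A union bound completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:gradient}}
\begin{proof}
(Step 1) Let $m:=Y\ell'(Ys_*G)$, so that $\bxi=n^{-1}\sum_i(m_i\bZ_i-\E[m\bZ])$.
For a unit vector $\bv\perp\be$, put $G':=\ip{\bZ}{\bv}$. We claim that
\begin{equation}\label{eq:moments}
\E|mG|\lesssim s^{-2},\qquad\E|m|\lesssim s^{-1},\qquad\E\big[|m|e^{G'^2/8}\big]\lesssim s^{-1}.
\end{equation}
This is immediate if $s=1$, since $|m|\le1$.
Otherwise $s=s_*$ minimizes $\psi(z)+\eta z$ on $[0,s]$, and so $\eta\le-\psi'(s)\lesssim s^{-2}$.
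The first bound follows from $|m|\le e^{-s|G|}+\ind(YG<0)$.
The second follows from $|m|\le\ind(|G|\le1/s)+s|mG|$.
For the third, comparing $e^{G'^2/8}$ with $1+s|G|$ gives
\begin{equation*}
|m|e^{G'^2/8}\le|m|(1+s|G|)+\frac{e^{3G'^2/8}}{(1+s|G|)^2}.
\end{equation*}
The last term does not involve the label, and its mean is at most $C/s$ because $G$ and $G'$ are independent.

(Step 2) We bound the component along $\be$. Let $b:=3\sqrt{\log(e(B\wedge n))}$.
Splitting at $|G|=b$ yields
\begin{equation*}
v:=\E\big[(mG)^2e^{|mG|/b}\big]\lesssim b\,\E|mG|+e^{-b^2/4}\lesssim bs^{-2}+n^{-2}.
\end{equation*}
For $|z|\le1/b$, we have $\E\exp(z(mG-\E[mG]))\le\exp(z^2v)$.
By Chernoff's bound, with probability at least $1-2e^{-x}$,
\begin{equation*}
|\ip{\bxi}{\be}|\lesssim\frac1s\sqrt{\frac{bx}n}+\frac{bx}n.
\end{equation*}
Since $|a-s_*|\le(s\rho)\wedge(2B)$ and $\rho^2\le2B\Delta$, we obtain
\begin{equation*}
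|a-s_*|\,|\ip{\bxi}{\be}|\le C\sqrt{\Delta\Phi_3x}+C\Phi_3x\le\varepsilon\Delta/2+C_\varepsilon\Phi_3x.
\end{equation*}

(Step 3) For the orthogonal component, we first show that for all $z\ge0$,
\begin{equation}\label{eq:mgf}
\E\exp\big(z(mG'-\E[mG'])-2z^2|m|\big)\le\exp(Cz^2/s).
\end{equation}
For $z\le1$, this follows from \eqref{eq:moments} and $e^{zmG'}\le1+zmG'+Cz^2|m|e^{G'^2/8}$.
For $z\ge1$, it follows from $|\E[mG']|\lesssim1/s$ and
\begin{equation*}
\exp(zmG'-2z^2|m|)\le\exp(|m|G'^2/8)\le1+|m|e^{G'^2/8}.
\end{equation*}

By \eqref{eq:moments} and Chernoff's bound, the event $E:=\{\sum_i|m_i|\le C(n/s+x)\}$ has probability at least $1-e^{-x}$.
Multiply \eqref{eq:mgf} over $i$ and apply Markov's inequality on $E$.
It follows that $\ind(E)\Pi\bxi$ satisfies the hypothesis of Talagrand's comparison inequality on $\be^\perp$, with $\sigma=C\sqrt{n/s+x}/n$.
By \eqref{eq:geometry}, for every $\bbeta\in K$,
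\begin{equation*}
\sigma\lesssim\sqrt{h/n}+\sqrt x/n\lesssim1/\sqrt n.
\end{equation*}

For $j\in\mathbb Z$, let $\varrho_j:=2^jB/\sqrt n$.
By Lemma \ref{lem:section} and a union bound, with probability at least $1-Ce^{-x}$, for all $j$,
\begin{equation*}
\sup_{\bu\in T_{\varrho_j}}|\ip{\bxi}{\bu}|\lesssim\sigma w(\varrho_j)+\frac Bn2^j\sqrt{x+|j|}.
\end{equation*}
If $\varrho_{j-1}<\rho\le\varrho_j$, then $\bu\in T_{\varrho_j}$, the first term is at most $CQ$, and $\Delta\ge4^jB/(8n)$.
Since $C2^j\sqrt{x+|j|}\le\varepsilon4^j/16+C_\varepsilon x$ for all $j$, we get
$|\ip{\bxi}{\bu}|\le CQ+\varepsilon\Delta/2+C_\varepsilon Bx/n$.
Adding the bound of Step 2 gives the conclusion.
\end{proof}

\subsection{Proof of Proposition \ref{prop:inflation}}
\begin{proof}
Given $G_1,\ldots,G_n$, the vectors $Y_i\Pi\bZ_i$ are independent and standard Gaussian on $\be^\perp$.
Since $r\le B$, we also have $d(r)\ge2/\pi$.

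(Step 1) We show that if $\kappa$ is small enough, then for an absolute $C_1$,
\begin{equation}\label{eq:competitor}
\Pr\Big(\min_KL_n\le C_1\alpha e^{-r/2}\Big)\ge\frac34.
\end{equation}
If $r=1$, then $L(s\be)\le\psi(s)+\alpha^2s\lesssim\alpha$, and Markov's inequality suffices.

Let $r>1$, so that $n\alpha=\kappa d(r)$. We look for $\bu\in S_r$ such that
\begin{equation}\label{eq:fit}
Y_i\ip{\bZ_i}{\bu}\ge b_i:=3r-s|G_i|/2\qquad\text{for all }i.
\end{equation}
Let $p_0$ be the probability that there is none.
The choice $\bu=\zero$ works if $|G_i|\ge6\alpha$ for all $i$. Hence $p_0\le6\kappa d(r)$.

For a second bound, suppose that $d(r)\ge16$.
If \eqref{eq:fit} has no solution, the minimax theorem gives a unit vector $\bv\in[0,\infty)^n$ with $\max_{\bu\in S_r}\sum_iv_i(Y_i\ip{\bZ_i}{\bu}-b_i)<0$.
Gordon's inequality, applied conditionally on the $G_i$, yields
\begin{equation*}
p_0\le2\Pr\Big(\max_{\bu\in S_r}\ip{\bg}{\bu}\le\Xi\Big),\qquad\Xi^2:=\sum_{i=1}^n(r|g_i'|+b_i)_+^2.
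\end{equation*}
Since $\E[(z-s|G|/2)_+^2]\le2z^3/s$ for $z>0$, we have $\E[\Xi^2]\lesssim nr^3/s=\kappa w(r)^2$.
The maximum has mean at least $w(r)/4$ by Lemma \ref{lem:section}, and variance at most $r^2$.
Comparing both sides with $w(r)/8$ gives $p_0\lesssim1/d(r)+\kappa$.
Together, the two bounds give $p_0\lesssim\sqrt\kappa$ for every value of $d(r)$.
Fix $\kappa$ so that $p_0\le1/8$.

If $\bu$ satisfies \eqref{eq:fit}, put $\bbeta_0:=(s\be+\bu)/2\in K$.
Since $sY_iG_i\ge s|G_i|-2r$, we have $Y_i\ip{\bZ_i}{\bbeta_0}\ge r/2+s|G_i|/4$ for all $i$. Therefore
\begin{equation*}
L_n(\bbeta_0)\le\frac{e^{-r/2}}n\sum_{i=1}^ne^{-s|G_i|/4}.
\end{equation*}
As $\E[e^{-s|G|/4}]\le4/s\le4\alpha$, Markov's inequality proves \eqref{eq:competitor}.

(Step 2) We show that no short vector fits as well.
Let $A$ be a large absolute constant, and set $\alpha_0:=1/A$ and $\varepsilon_0:=1/(20A)$.
Let $I:=\{i;|G_i|\le A\alpha\}$ and $N:=|I|$.
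The variable $N$ is binomial with mean at least $0.48An\alpha$, and $n\alpha\ge2\kappa/\pi$.
For large $A$, we thus have $N\ge An\alpha/4$ with probability at least $7/8$.

Condition on such values of the $G_i$, and define $F(\bu):=N^{-1}\sum_{i\in I}(Y_i\ip{\bZ_i}{\bu})_-$ for $\bu\perp\be$.
Its mean is $\gamma\|\bu\|$. By symmetrization, contraction, and Lemma \ref{lem:section},
\begin{equation*}
\E\sup_{\bu\in T_r}\big|F(\bu)-\gamma\|\bu\|\big|\le\frac{4\omega(T_r)}{\sqrt N}\lesssim\frac{w(r)}{\sqrt{An\alpha}}\le\frac r{\sqrt{A\kappa}}.
\end{equation*}
For large $A$, this supremum is at most $r/20$ with conditional probability at least $7/8$.

On this event, let $\bbeta=a\be+\bu\in K$ with $\bu\perp\be$ and $\|\bbeta\|\le\varepsilon_0s$.
Then $|aG_i|\le r/20$ for $i\in I$.
If $\|\bu\|\le r$, the average of $Y_i\ip{\bZ_i}{\bu}$ over $I$ is $F(-\bu)-F(\bu)\le r/10$.
By Jensen's inequality, the average loss over $I$ is at least $\ell(3r/20)\ge e^{-r/2}/2$.
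If $\|\bu\|>r$, then $F(\bu)\ge F(r\bu/\|\bu\|)\ge(\gamma-1/20)r$.
Since $\ell(y)\ge y_-$, the average loss over $I$ is at least $(\gamma-1/10)r\ge1/4$.

In both cases $L_n(\bbeta)\ge A\alpha e^{-r/2}/16$.
Taking $A>16C_1$ and using \eqref{eq:competitor}, we conclude that, with probability at least $1/2$, no such $\bbeta$ is a minimizer.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}
\begin{proof}
(Step 1) We use Le Cam's two-point method for the first claim.
Let $s:=B\wedge s_n$, so that $\Phi_3^*\asymp s\sqrt{\log(es)}/n$.
Put $\eta_0:=-\psi'(s)\asymp s^{-2}$, and define $b>0$ by $\gamma e^{-b^2/2}=\eta_0$.
Since $\eta_0\le-\psi'(1)<\gamma$, we have $b\asymp\sqrt{\log(es)}$.
Moreover, $\E[|G|\ind(|G|\ge b)]=2\eta_0$ and $\Pr(|G|\ge b)\le2\eta_0/b$.

Let $\varepsilon:=c_1\sqrt{bs^2/n}$ for a small absolute $c_1$; as $s\le s_n$, we have $\varepsilon\lesssim c_1$.
For $j=0,1$, start from the label $\sgn(G)$ and flip it with probability $(1+j\varepsilon)/2$ when $|G|\ge b$.
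The resulting values of $\eta$ are $\eta_j=(1+j\varepsilon)\eta_0<\gamma$.
The Kullback--Leibler divergence between the laws of the two samples is at most $2n\varepsilon^2\eta_0/b\le1/2$.
Their total variation distance is therefore at most $1/2$.

Let $V(\eta):=\min_{z\ge0}(\psi(z)+\eta z)$.
For $\eta\in[\eta_0,\eta_1]$, the minimizer satisfies $z\le s\le B$ and $1+z\asymp s$.
Hence $V''(\eta)=-1/\psi''(z)\le-cs^3$, and the minimal risk on $K$ under the $j$th law is $V(\eta_j)$.
By \eqref{eq:radial}, the two excess risks of any $\bbeta$ add up to at least
\begin{equation*}
2V\Big(\frac{\eta_0+\eta_1}2\Big)-V(\eta_0)-V(\eta_1)\gtrsim s^3\varepsilon^2\eta_0^2\asymp\frac{sb}n.
\end{equation*}
Integrating against the minimum of the two sample laws gives $\Mm\gtrsim\Phi_3^*$.

(Step 2) Let $p\le n$ and $\tau:=\sqrt{p/(8n)}$.
Draw $\bU$ uniformly from the unit sphere, and let $\Pr(Y=1|\bZ,\bU)=(1+\tau\,\sgn\ip{\bZ}{\bU})/2$.
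Then $\bmu=\tau\gamma\bU$, and the mutual information between $\bU$ and the sample is at most $n\tau^2$.

Let $\bar\bU$ be the posterior mean of $\bU$.
Since $\E[e^{\ip{\bv}{\bU}}]\le e^{\|\bv\|^2/(2p)}$ for all $\bv$, the Donsker--Varadhan inequality bounds $p\|\bar\bU\|^2/2$ by the divergence of the posterior from the prior.
Hence $\E\|\bar\bU\|^2\le2n\tau^2/p=1/4$. For $y\ge0$, define
\begin{equation*}
J(y):=\E\max_{\bbeta\in K}\big\{y\tau\gamma\ip{\bU}{\bbeta}-f(\|\bbeta\|)+f(0)\big\}.
\end{equation*}
This function is convex and $J(0)=0$.
The law of $\bar\bU$ is rotation invariant and $\|\bar\bU\|\le1$.
By \eqref{eq:pop}, the average excess risk of any $K$-valued estimator is at least
\begin{equation*}
J(1)-\E[J(\|\bar\bU\|)]\ge(1-\E\|\bar\bU\|)J(1)\ge J(1)/2.
\end{equation*}
Finally, $f(z)-f(0)\le z^2/8$. For every $y\in(0,1]$, the concavity of $w$ and \eqref{eq:r0} give
\begin{equation*}
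J(1)\ge\frac{\tau\gamma w(yr_0)}{\sqrt p}-\frac{y^2r_0^2}8\ge\Big(\frac{\gamma y}{\sqrt8}-\frac{y^2}8\Big)\Phi_1.
\end{equation*}
Taking $y=\gamma$ shows that $\Mm\gtrsim\Phi_1$.
\end{proof}
\end{appendices}

\end{document}
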